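# SPLINE SMOOTHING: HOW NEARLY IDEAL CAN A ROUGHNESS PENALTY BE?

Claude

*Autonomous unpublished manuscript*

Regression with Gaussian errors is considered for curves on an interval whose second derivative obeys a given bound. Each penalized least squares smoother is compared with the minimax estimator for the design in hand, the loss being squared error summed over the design points. At the worst design of at most $n$ points, the cubic spline loses a factor of exact order $n^{1/20}$, even with the best smoothing parameter. Every translation invariant quadratic penalty loses at least a multiple of $(\log n)^{1/3}$, and this order is attained. Nevertheless there is a local quadratic penalty, built from a nowhere differentiable function, which loses only a bounded factor, with one smoothing parameter for all designs. For points regularly distributed with a continuous positive density $f$, its weight function decays exponentially on the ideal scale $(nf)^{-1/5}$.

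*AMS subject classifications.* Primary 62G08, 62C20; secondary 65D10.

*Key words and phrases.* Roughness penalty, design adaptation, variable bandwidth, minimax risk, Gaussian process, hat matrix.

## 1. Introduction.

Suppose that a curve $g$ is to be estimated from observations

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The design points $t_i\in[0,1]$ are arbitrary, ties being allowed, and the errors are independent and standard normal. A roughness penalty method minimizes

$$\sum_i\{Y_i-\phi(t_i)\}^2+\lambda J(\phi) \tag{1.2}$$

over functions $\phi$, where $J$ is a nonnegative quadratic form. The choice $J_0(\phi)=\int\phi''^2$ gives the cubic spline. Kernel ridge regression and posterior means under Gaussian priors (Kimeldorf and Wahba, 1970) have the same form.

Silverman (1984) showed that, when the design has a smooth positive density $f$, the cubic spline acts like a kernel smoother with bandwidth proportional to $f^{-1/4}$. In his Section 3 he compared this with the ideal bandwidth, which is proportional to $f^{-1/5}$ for a nonnegative kernel and to $f^{-1/9}$ for a kernel of order four. The near agreement is striking, since the penalty knows nothing of the design. We ask how much closer such a penalty can come.

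To make the question precise, take the maximum risk at the design points over curves with $|g''|\le1$. Divide it by the minimax risk for the same design, and take the worst design of at most $n$ points. We find the following orders for this ratio, each with matching upper and lower bounds.

| Penalty | Smoothing parameter | Worst ratio |
|---|---|---|
| cubic spline | best for each design | $n^{1/20}$ |
| best translation invariant quadratic penalty | best for each design | $(\log n)^{1/3}$ |
| the penalty (2.4) below | $\lambda=1$ | $1$ |

Thus the adaptation that Silverman observed can be made complete, up to a constant, but only by giving up translation invariance. No stationary Gaussian prior achieves it, although the condition $|g''|\le 1$ is itself translation invariant.

The kernel approximation has been refined by Nychka (1995) and Eggermont and LaRiccia (2006), among others. A smoothing parameter that varies with position changes the bandwidth (Abramovich and Grinshtein, 1999; Wang, Du and Shen, 2013), but to obtain $f^{-1/5}$ in this way one must put $f$ into the penalty. Local polynomial methods which select bandwidths according to the design are studied by Fan and Gijbels (1992) and Gaïffas (2009). Schmidt-Hieber and Zamolodtchikov (2024) show that least squares over a Lipschitz class, a nonlinear method, adapts by itself to designs with a doubling property. Over the ellipsoid $\int g''^2\le1$, the minimax problem and the cubic spline diagonalize together on every design (Speckman, 1985). That device is not available for $|g''|\le1$.

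The earlier work closest to ours concerns penalties of fractional order. Gaussian priors of matching regularity attain the minimax rate in $n$ over Hölder classes (van der Vaart and van Zanten, 2008); see Hou and Li (2026) for kernel ridge regression over such classes. The leverage asymptotics of Pauwels, Bach and Vert (2018) correspond to the power $f^{-1/5}$ for a Sobolev penalty of order $5/2$. One might therefore expect that penalty to be ideal for all designs. We show that a penalty of this order is best among translation invariant ones, and that it still falls short. Linear smoothers are minimax up to a constant on every design, so this cannot follow from the usual lower bounds for linear methods.

Section 2 states the results, and Section 3 finds the order of the minimax risk. The three lines of the table are established, from last to first, in Sections 4, 5 and 6. Section 7 describes the weight function of the new smoother.

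## 2. The inefficiency of a penalty: definitions and results.

Represent the design by the measure $\nu=\sum_i\delta_{t_i}$. Write $\|\phi\|^2=\|\phi\|_\nu^2=\int\phi^2d\nu$, and identify a function with its vector of values at the design points when convenient.

Fix an integer $m\ge1$. Let $\mathcal G_m$ be the class of functions $g\in C^{m-1}[0,1]$ for which $g^{(m-1)}$ has Lipschitz constant at most one. The letters $c$ and $C$ denote positive constants which depend only on $m$ and may change from line to line.

A *quadratic penalty* is a nonnegative quadratic form $J$ on a linear space $H$ of real functions defined on $[0,1]$ or on $\mathbb R$. It is *translation invariant* if the domain is $\mathbb R$ and every translate of every $\phi\in H$ lies in $H$ and has the same penalty. Put

$$J_\nu(y)=\inf\{J(\phi):\phi\in H,\ \phi(t_i)=y_i\text{ for all }i\}.$$

This is a quadratic form on a subspace of $\mathbb R^n$, and is infinite elsewhere. The vector of fitted values is the minimizer $AY$ of $|Y-y|^2+\lambda J_\nu(y)$. It agrees with the minimizer of (1.2) whenever the latter exists. In terms of the hat matrix $A$, the maximum risk is

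$$R(J,\lambda,\nu)=\sup_{g\in\mathcal G_m}E\|AY-g\|^2=\sup_{g\in\mathcal G_m}\|g-Ag\|^2+\operatorname{tr}A^2 .$$

The minimax risk is

$$R^*(\nu)=\inf_{\hat g}\sup_{g\in\mathcal G_m}E\|\hat g-g\|^2,$$

where the infimum is over all estimators, linear or not.

We next define the new penalty. Let $\mathcal W$ be the set of functions $w$ on $[0,1]$ such that $w(0)=0$ and

$$|w(t)-w(s)|\le|t-s|^{1/2},\qquad \sup_Iw-\inf_Iw\ge|I|^{1/2}/34 \tag{2.1}$$

for all $s,t$ and all intervals $I$. An example, of the type introduced by Knopp (1918), is

$$w(t)=\tfrac12\sum_{j\ge0}4^{-j}\operatorname{dist}(16^jt,\mathbb Z). \tag{2.2}$$

To check the first inequality, suppose that $16^{-k-1}<d\le16^{-k}$. Over a distance $d$, the sum in (2.2) changes by at most $\frac43 4^kd+\frac23 4^{-k-1}\le2d^{1/2}$.

To check the second, compare the sum at $i16^{-k}$ and at $(i+\frac12)16^{-k}$, where $i$ is an integer. The term $j=k$ changes by $4^{-k}/2$, the earlier terms change by at most $4^{-k}/6$ in all, and the later terms vanish at both points. So $w$ changes by at least $4^{-k}/6$. Every interval with $2\cdot16^{-k}\le|I|<32\cdot16^{-k}$ contains such a pair of points, and $6\sqrt{32}<34$.

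For $w\in\mathcal W$, let $H_w$ consist of the functions $\phi\in C^{m-1}[0,1]$ which satisfy

$$\phi^{(m-1)}(t)=\phi^{(m-1)}(0)+\int_0^tu\,dw \tag{2.3}$$

for some absolutely continuous $u$ with $u'\in L^2$. The integral is a Riemann–Stieltjes integral. We shall see in Section 4 that $u(t)$ is determined by the values of $\phi$ near $t$. Define

$$J_w(\phi)=\int_0^1u'(t)^2\,dt. \tag{2.4}$$

**THEOREM A.** *Let $m\ge1$ and $w\in\mathcal W$. For every $n$ and every design $\nu$ of $n$ points in $[0,1]$,*

$$R(J_w,1,\nu)\le C\,R^*(\nu),$$

*where $C$ depends only on $m$.*

For the other two theorems take $m=2$. We allow the competing penalties the best smoothing parameter for each design, and define the *inefficiency*

$$e_n(J)=\sup_\nu\ \inf_{\lambda>0}\ R(J,\lambda,\nu)/R^*(\nu).$$

The supremum is over designs of at most $n$ points. Clearly $e_n(J)\ge1$, and Theorem A gives $e_n(J_w)\le C$.

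**THEOREM B.** *Let $m=2$ and $n\ge3$. Every translation invariant quadratic penalty, which may depend on $n$, satisfies*

$$e_n(J)\ge c(\log n)^{1/3}.$$

*The translation invariant penalty*

$$J_*(\phi)=\iint_{\mathbb R^2}\frac{\{\phi''(s)-\phi''(t)\}^2}{(s-t)^2}\,ds\,dt,$$

*defined for those $\phi$ with $\phi''\in L^2(\mathbb R)$ for which it is finite, satisfies $e_n(J_*)\le C(\log n)^{1/3}$.*

**THEOREM C.** *Let $m=2$. The cubic spline satisfies $cn^{1/20}\le e_n(J_0)\le Cn^{1/20}$.*

The exponent in Theorem C is $\frac14-\frac15$. It is small enough to support Silverman's view that the difference between the two powers matters little in practice.

## 3. How well would an ideal smoother do?

The arguments of this section are of a standard kind. We begin with three facts about the hat matrix.

**LEMMA 1.** *Let $J$ be any quadratic penalty.*

(i) *For every $g$ and every $\phi\in H$, we have $\|Ag\|\le\|g\|$ and*

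$$\|g-Ag\|^2+\lambda J_\nu(Ag)\le\|g-\phi\|^2+\lambda J(\phi).$$

(ii) *If $\lambda J(\phi)<\|\phi\|^2$ for all nonzero $\phi$ in a $k$-dimensional subspace of $H$, then $\operatorname{tr}A^2\ge k/4$.*

(iii) *Let $P:H\to\mathbb R^n$ be linear, of rank at most $k$. If $\{\phi(t_i)-(P\phi)_i\}^2\le b_iJ(\phi)$ for all $\phi$ and $i$, then $\operatorname{tr}A^2\le k+\lambda^{-1}\sum b_i$.*

PROOF. The matrix $A$ is symmetric, and its nonzero eigenvalues are $(1+\lambda\mu)^{-1}$, where $\mu$ runs over the eigenvalues of $J_\nu$. Together with the definition of $A$, this gives (i). Under the hypothesis of (ii), the minimax principle gives $k$ eigenvalues with $\lambda\mu<1$, and the bound follows.

For (iii), form a Hilbert space from $H$ with the squared seminorm $\|\phi\|^2+\lambda J(\phi)$, by factoring out null elements and completing. Evaluation at the design points is a contraction $T$ from this space to $\mathbb R^n$. The minimizer of (1.2) there is $T^*Y$, so $A=TT^*$. If $\Pi$ is the orthogonal projection on the range of $P$, then

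$$\operatorname{tr}A^2\le\operatorname{tr}A=\|\Pi T\|_{HS}^2+\|(I-\Pi)(T-P)\|_{HS}^2\le k+\lambda^{-1}\sum b_i.\qquad\square$$

The next lemma is the usual bound for polynomial interpolation. It will be important that the Lipschitz condition is needed at only one point.

**LEMMA 2.** *Let $p$ be the polynomial of degree less than $m$ which interpolates $\phi\in C^{m-1}[0,1]$ at distinct points $z_1,\dots,z_m$, and put $\pi(t)=\prod(t-z_j)$. If*

$$|\phi^{(m-1)}(s)-\phi^{(m-1)}(z_1)|\le\beta|s-z_1|\quad\text{for all }s,$$

*then $|\phi-p|\le2\beta|\pi|$ on $[0,1]$.*

PROOF. If $t$ is not one of the $z_j$, then $\phi(t)-p(t)=\pi(t)\,\phi[t,z_1,\dots,z_m]$. Let $d$ be the range of these $m+1$ points. Apply the recurrence for divided differences to the two extreme points, and then use the mean value theorem. This gives

$$\phi[t,z_1,\dots,z_m]=\frac{\phi^{(m-1)}(\xi)-\phi^{(m-1)}(\xi')}{(m-1)!\,d},$$

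where $\xi$ and $\xi'$ are both within $d$ of $z_1$. $\square$

Partition $[0,1]$ into $k$ intervals $I$, and fit a polynomial of degree less than $m$ by least squares on each. By Lemma 2,

$$R^*(\nu)\le mk+4\sum_I\int_I\pi_I^2\,d\nu \tag{3.1}$$

for any monic polynomials $\pi_I$ of degree $m$ with all their zeros in $[0,1]$. Repeated zeros are allowed in (3.1), by continuity.

Call an interval $I$ a *cell* if there are distinct points $z_1,\dots,z_m\in[0,1]$, its *nodes*, such that

$$\int_I\pi_I^2\,d\nu<1,\qquad\pi_I(t)=\prod_j(t-z_j).$$

An interval containing at most one distinct design point is a cell. Let $N=N(\nu)$ be the least number of cells into which $[0,1]$ can be partitioned.

**PROPOSITION 1.** *For every design, $cN\le R^*(\nu)\le(m+4)N$.*

PROOF. The upper bound is (3.1). For the lower bound we inscribe a hypercube in $\mathcal G_m$; compare Donoho, Liu and MacGibbon (1990).

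In a minimal partition, the union $U$ of two adjacent cells is not a cell. It follows that $\int_Uq^2d\nu\ge1$ for every monic polynomial $q$ of degree $m$. Otherwise, moving each complex zero of $q$ to the nearest point of $[0,1]$, and then separating the zeros slightly, would show that $U$ is a cell.

Form $k=\lfloor N/(2m+2)\rfloor$ disjoint groups, each made of $m+1$ consecutive unions $U_0,\dots,U_m$ of this kind. In each group choose numbers $a_j$, with $\max|a_j|=1$, such that $\sum a_j1_{U_j}$ is orthogonal in $L^2(dt)$ to the polynomials of degree less than $m$. The $m$-fold integral $\psi$ of this function from $0$ vanishes outside the group. On one of the $U_j$ it equals $\pm q/m!$ with $q$ monic, so that $\|\psi\|\ge1/m!$.

The resulting functions $\psi_1,\dots,\psi_k$ are orthogonal in $L^2(\nu)$, and every sum $\sum_r\pm\psi_r/(m!\|\psi_r\|)$ belongs to $\mathcal G_m$. Choose the signs independently and uniformly. The Bayes risk is then at least $k$ times the Bayes risk for a single normal mean equal to $\pm1/m!$, and hence $R^*\ge ck$. Also $R^*\ge1$, since $\mathcal G_m$ contains all constants. Together these bounds give $R^*\ge cN$. $\square$

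To interpret this, suppose that the design is regularly distributed with a smooth positive density $f$. On a short interval of length $h$, the least value of $\int\pi^2d\nu$ is about a constant times $nfh^{2m+1}$. The longest cells therefore have length of order $(nf)^{-1/(2m+1)}$. For $m=2$ and $m=4$ these are Silverman's two ideal bandwidths.

## 4. Proof and discussion of Theorem A.

Integration by parts in (2.3) gives, for all $x$ and $t$,

$$\phi^{(m-1)}(t)-\phi^{(m-1)}(x)=u(x)\{w(t)-w(x)\}+\int_x^t\{w(t)-w(s)\}u'(s)\,ds. \tag{4.1}$$

By (2.1) and the Cauchy–Schwarz inequality,

$$\Big|\int_x^t\{w(t)-w(s)\}u'(s)\,ds\Big|\le|t-x|\,\Big|\int_x^tu'^2\Big|^{1/2}. \tag{4.2}$$

Arbitrarily near $x$ there are points $t\neq x$ with $|w(t)-w(x)|\ge c|t-x|^{1/2}$. Hence $u(x)$ is determined by the values of $\phi$ near $x$, as claimed in Section 2. In the language of rough paths, $\phi^{(m-1)}$ is controlled by $w$ with derivative $u$ (Gubinelli, 2004), and the second condition in (2.1) is the Hölder roughness of Hairer and Pillai (2013). We use none of that theory.

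Let $W$ be the $(m-1)$-fold integral of $w$ from $0$. The penalty vanishes on $W$ and on polynomials of degree less than $m$. Call

$$\big(\phi(t),\dots,\phi^{(m-1)}(t),u(t)\big)\in\mathbb R^{m+1}$$

the *state* of $\phi$ at $t$. Functions satisfying (2.3) on adjacent intervals may be joined if their states agree at the common endpoint.

We shall often rescale an interval $I=[x,x+\ell]$ to $[0,1]$, by setting

$$\phi_I(s)=\frac{\phi(x+\ell s)}{\ell^{m}},\qquad u_I(s)=\frac{u(x+\ell s)}{\ell^{1/2}},\qquad w_I(s)=\frac{w(x+\ell s)-w(x)}{\ell^{1/2}}. \tag{4.3}$$

Then $w_I\in\mathcal W$, the three functions again satisfy (2.3), and $\int_0^1u_I'^2=\int_Iu'^2$.

The first lemma says that the state can be steered at a bounded cost.

**LEMMA 3.** *Let $w\in\mathcal W$ and $a,b\in\mathbb R^{m+1}$. There is a function $\phi\in H_w$, with state $a$ at $0$ and state $b$ at $1$, such that*

$$J_w(\phi)+\sup\phi^2\le C(|a|^2+|b|^2).$$

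PROOF. The initial state $a$ and the function $v=u'\in L^2$ may be chosen freely, and they determine $\phi$. By (4.1) and (4.2), the state is bounded throughout $[0,1]$ by $C(|a|+\|v\|_{L^2})$. The final state is the sum of a linear function of $a$ and a term $S_wv$. By (4.1), the operator $S_w:L^2\to\mathbb R^{m+1}$ depends continuously on $w$ in the uniform norm.

We claim that $S_w$ is onto. When $a=0$, Taylor's formula gives

$$\phi^{(j)}(1)=\int_0^1\frac{(1-t)^{m-1-j}}{(m-1-j)!}\,u(t)\,dw(t),\qquad0\le j<m.$$

A linear functional vanishing on the range of $S_w$ therefore corresponds to a number $\alpha$ and a polynomial $p$ of degree less than $m$ such that

$$\alpha u(1)+\int_0^1pu\,dw=0$$

whenever $u(0)=0$ and $u'\in L^2$.

Suppose that $p\ne0$, and choose an open subinterval of $(0,1)$ on which $p$ has no zero. Taking $u=\eta/p$ shows that $\int\eta\,dw=0$ for every smooth $\eta$ compactly supported in that interval. Then $w$ is constant there, contrary to (2.1). Hence $p=0$, and so $\alpha=0$. This proves the claim.

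The set $\mathcal W$ is compact by the Arzelà–Ascoli theorem, so the matrices $(S_wS_w^*)^{-1}$ are uniformly bounded. The right inverse $S_w^*(S_wS_w^*)^{-1}$ now gives a suitable $v$ with $\|v\|_{L^2}\le C(|a|+|b|)$. $\square$

The next lemma shows that the rough functions in $H_w$ can follow any curve in $\mathcal G_m$. The cost is bounded for each point of contact, however those points are spaced.

**LEMMA 4.** *Let $g\in\mathcal G_m$, and let $Z\subset[0,1]$ be a finite set containing $0$ and $1$. There is a function $\tilde g\in H_w$, equal to $g$ on $Z$, such that on each interval $I$ between consecutive points of $Z$*

$$\int_I\tilde u'^2\le C,\qquad\sup_I|\tilde g-g|\le C|I|^m, \tag{4.4}$$

*where $\tilde u$ corresponds to $\tilde g$ in (2.3). Moreover, for $z\in Z$ and $t\in[0,1]$,*

$$|\tilde g^{(m-1)}(t)-\tilde g^{(m-1)}(z)|\le C|t-z|. \tag{4.5}$$

PROOF. On $I$, subtract from $g$ its Taylor polynomial of degree $m-1$ at the left endpoint, and rescale as in (4.3). The derivatives of orders $0,\dots,m-1$ of the result vanish at $0$ and are bounded by one. Apply Lemma 3, with $w_I$, to match these derivatives at both ends and to make $u$ vanish at both ends. Then undo the scaling and restore the polynomial.

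The pieces join to form a function $\tilde g$ which satisfies (4.4). Its state at each $z\in Z$ is $(g(z),\dots,g^{(m-1)}(z),0)$.

For (4.5), let $z'$ be the last point of $Z$ met in going from $z$ to $t$. The increment of $\tilde g^{(m-1)}$ from $z$ to $z'$ equals that of $g^{(m-1)}$, so it is at most $|z'-z|$ in size. Since $\tilde u(z')=0$, the increment from $z'$ to $t$ is at most $C|t-z'|$ in size, by (4.1), (4.2) and (4.4). $\square$

PROOF OF THEOREM A. Fix a partition into $N$ cells.

To bound the bias, apply Lemma 4 with $Z$ consisting of $0$, $1$ and the nodes of all the cells. Then $J_w(\tilde g)\le CN$. The function $g-\tilde g$ vanishes at the nodes of each cell $I$, so (4.5) and Lemma 2 give $|g-\tilde g|\le C|\pi_I|$. Hence $\|g-\tilde g\|^2\le CN$. By Lemma 1(i),

$$\|g-Ag\|^2\le CN\qquad\text{for all }g\in\mathcal G_m.$$

To bound the variance, take $\phi\in H_w$ and a cell $I$ with nodes $z_1,\dots,z_m$. By (4.1) and (4.2), the function $\phi-u(z_1)W$ satisfies the hypothesis of Lemma 2 with $\beta=J_w(\phi)^{1/2}$. Let $p$ be its interpolating polynomial, and define $P\phi=u(z_1)W+p$ at the design points in $I$. There we have

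$$(\phi-P\phi)^2\le4\pi_I^2\,J_w(\phi).$$

The map $P$ is linear and has rank at most $(m+1)N$. By Lemma 1(iii), $\operatorname{tr}A^2\le(m+5)N$.

Thus $R(J_w,1,\nu)\le CN$, and Proposition 1 completes the proof. $\square$

REMARKS.

1. The proofs so far do not require the masses of $\nu$ to be integers. Theorem A therefore holds for errors with known variances $\sigma_i^2$, if the loss and the sum in (1.2) are both weighted by $\sigma_i^{-2}$. By scaling, if the errors have common variance $\sigma^2$ and the class is $|g^{(m)}|\le\Theta$, it holds for (1.2) with $\lambda=\sigma^2/\Theta^2$ and the same constant.

2. Formally, $J_w(\phi)=\int\{(\phi^{(m)}/w')'\}^2$. For smooth $w$ with $w'>0$, this is a Tchebycheffian spline penalty of order $m+1$ (Kimeldorf and Wahba, 1971). The roughness of $w$ makes the penalty scale, in (4.3), like one of order $m+\frac12$, while it remains local.

3. The theorem concerns the total risk at the design points. We make no claim about the risk at a single point of an arbitrary design, and we have not tried to make the constant small.

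## 5. Translation invariant penalties.

In this section and the next, $m=2$.

The lower bound in Theorem B comes from a conflict between scales. A penalty which avoids bias must allow the curvature to change cheaply at each scale. Translation invariance makes the changes at different scales almost orthogonal, so that many of them can be combined at little cost. A design concentrated near one point then leads the smoother to fit too many parameters.

PROOF OF THE LOWER BOUND IN THEOREM B.

*The designs.* Let $M$ be a large power of two. Put $K=C_1M^2$, where the integer $C_1\geq 1$ will be chosen at the end. Until then no constant depends on $C_1$. Put

$$L=3MK,\qquad\delta=2^{-2L},\qquad p_b=2^{-L-3bK}\quad(b=1,\dots,M).$$

Let *block* $b$ be the set of $K$ scales $h=2^ip_b$ with $K\le i<2K$. If $h$ lies in block $b'$, then

$$p_b\le2^{-K}h\quad\text{for }b\ge b',\qquad p_b\ge2^Kh\quad\text{for }b<b'. \tag{5.1}$$

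Write $\langle I\rangle$ for the uniform probability measure on $I\cap\delta\mathbb Z$. For each $h$ in any block, put $r=h/M$ and $I_i=[ih,ih+4r)$ for $i=0,1,2,3$. Define

$$\nu_0=\frac1M\sum_{b=1}^Mp_b^{-4}\langle[0,8p_b)\rangle,\qquad\nu_h=\nu_0+Mh^{-4}\sum_{i=0}^3\langle I_i\rangle .$$

All of $p_b$, $h$ and $r$ are powers of two between $\delta$ and $2^{-L}$. Each term above gives its lattice points a mass which is a power of two and at least one. So $\nu_h$ is a design in $[0,1]$, and it has at most $2^{9L}$ points.

We have $\int t^4d\nu_0\le8^4$. Apply (3.1) to the four intervals $I_i$, with $\pi=(t-ih)^2$, and to the four remaining intervals, with $\pi=t^2$. Since $|\pi(t)|\le t^2$ throughout, and $Mh^{-4}r^4\le1$, we obtain $R^*(\nu_h)\le C$.

We shall show that, for large $M$, some $h$ satisfies

$$\inf_\lambda R(J,\lambda,\nu_h)\ge2^{-16}M. \tag{5.2}$$

This suffices. For large $n$, the largest $M$ with $2^{9L}\le n$ is at least $c(\log n)^{1/3}$, and bounded $n$ is covered by $e_n\ge1$.

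Suppose then that for every $h$ there is a $\lambda_h$ with $R(J,\lambda_h,\nu_h)<2^{-16}M$. Let $\lambda$ be the smallest of these finitely many numbers.

*One function for each scale.* The curve $g_h(t)=\frac12(t-\frac52h)_+^2$ belongs to $\mathcal G_2$. It vanishes on $I_0$, $I_1$ and $I_2$, and lies between $h^2/8$ and $h^2/2$ on $I_3$. For large $M$,

$$\|g_h\|_{\nu_h}^2\le(8^4+M)/4<M.$$

Apply Lemma 1(i) with $\phi=0$, design $\nu_h$ and parameter $\lambda_h$. It gives a function $\gamma_h\in H$, with values $Ag_h$ at the design points, such that

$$\lambda J(\gamma_h)\le M,\qquad\|\gamma_h\|_{\nu_h}^2\le M,\qquad\|\gamma_h-g_h\|^2_{\nu_h}\le2^{-16}M. \tag{5.3}$$

For a positive multiple $p$ of $\delta$, define

$$B_p\phi(t)=\frac\delta p\sum_{j=0}^{p/\delta-1}\phi(t+j\delta),\qquad\Delta_p\phi(t)=\phi(t+p)-\phi(t),\qquad D=\Delta_\delta/\delta .$$

These operators commute, map $H$ into itself, and satisfy $\Delta_p=pB_pD$. Any product of averaging operators which includes $B_p$ averages with respect to a probability whose atoms are at most $\delta/p$. We use this fact, together with the Cauchy–Schwarz inequality, in (5.4)–(5.7). Put

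$$\Psi_h=\Delta_hB_h^2B_r^2,\qquad\phi_h=\Psi_h\gamma_h .$$

Then

$$D^2\phi_h=h^{-2}\Delta_h^3B_r^2\gamma_h,\qquad D^3\phi_h=h^{-2}r^{-1}\Delta_h^3\Delta_rB_r\gamma_h.$$

By the last bound in (5.3), $|B_r^2(\gamma_h-g_h)(ih)|\le2^{-7}h^2$ for $i=0,\dots,3$. By the second, $|B_r\gamma_h(ih+t)|\le2h^2$ for lattice points $t\in[0,3r]$. Consequently

$$a_h:=D^2\phi_h(0)\ge\tfrac18-8\cdot2^{-7}=\tfrac1{16},\qquad|D^3\phi_h|\le32/r\ \text{ on }[0,2r]\cap\delta\mathbb Z. \tag{5.4}$$

*Curvature at the scales $p_b$.* Writing $p=p_b$, define

$$\Lambda_b\phi=B_p^4D^2\phi(0)=p^{-2}\Delta_p^2B_p^2\phi(0).$$

The second expression gives $(\Lambda_b\phi)^2\le Cp^{-4}\int\phi^2d\langle[0,8p)\rangle$. Hence

$$\sum_b(\Lambda_b\phi)^2\le CM\|\phi\|_{\nu_0}^2. \tag{5.5}$$

The first expression is an average of $D^2\phi$ over the lattice points of $[0,4p)$. So, by (5.4),

$$|\Lambda_b\phi_h-a_h|\le128p/r\le CM2^{-K}\qquad\text{if }p\le2^{-K}h. \tag{5.6}$$

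For larger $p$, use $B_p\Delta_h=(h/p)B_h\Delta_p$ to write

$$\Lambda_b\phi_h=hp^{-3}\Delta_p^3B_pB_h^3B_r^2\gamma_h(0).$$

When $p\ge2^Kh$, this involves only values in $[0,8p)$. By (5.3), $\int\gamma_h^2\,d\langle[0,8p)\rangle\le M^2p^4$. Therefore

$$|\Lambda_b\phi_h|\le CMh/p\le CM2^{-K}\qquad\text{if }p\ge2^Kh. \tag{5.7}$$

*Combining the scales.* For $x\in\mathbb R^M$, with $x_0=0$, set

$$\Phi_x=\sum_{b=1}^M\frac{x_b-x_{b-1}}K\sum_{h\in\text{block }b}\frac{\phi_h}{a_h}.$$

By (5.1), (5.6) and (5.7), the vector $(\Lambda_b\Phi_x)_b$ differs from $x$ by at most $CM^22^{-K}|x|$. For large $M$ this is at most $|x|/2$, and then (5.5) gives

$$\|\Phi_x\|_{\nu_0}^2\ge c|x|^2/M. \tag{5.8}$$

It remains to bound the penalty. Translation by $\delta$ induces a unitary operator on the complex Hilbert space generated by $H$ with squared seminorm $J$. Each $\Psi_h$ is a polynomial in this operator. At $e^{i\delta\omega}$, where $|\omega|\le\pi/\delta$, the modulus of that polynomial is at most

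$$\min\{h|\omega|,\ 2\pi^2(h\omega)^{-2}\}.$$

The squares of these numbers have a bounded sum over the powers of two $h$, uniformly in $\omega$. By the spectral theorem, $\sum_h\Psi_h\Psi_h^*$ has norm at most $C$. Thus, for any coefficients $\theta_h$,

$$J\Big(\sum_h\theta_h\Psi_h\gamma_h\Big)\le C\sum_h\theta_h^2J(\gamma_h).$$

Using (5.3) and $a_h\ge1/16$, we find

$$\lambda J(\Phi_x)\le\frac{CM}{K}|x|^2=\frac{C}{C_1M}|x|^2. \tag{5.9}$$

Now choose $C_1$ so large that (5.8) and (5.9) give $\lambda J(\Phi_x)<\|\Phi_x\|_{\nu_0}^2$ for all $x\ne0$. Take a scale $h$ with $\lambda_h=\lambda$. Since $\nu_h\ge\nu_0$, Lemma 1(ii) gives $R(J,\lambda_h,\nu_h)\ge M/4$. This contradiction proves (5.2). $\square$

PROOF OF THE UPPER BOUND IN THEOREM B. Take $\lambda=(\log n)^{1/3}$, and fix a partition into $N$ cells. Let $Z$ consist of $0$, $1$ and all the nodes.

*Bias.* Given $g\in\mathcal G_2$, construct $\tilde g$ with the same value and slope as $g$ at each point of $Z$, as follows. On each interval $[x,x+\ell]$ between consecutive points of $Z$, take

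$$\tilde g''(x+\ell s)=s(1-s)(\alpha+\beta s),$$

where $\alpha$ and $\beta$ are chosen to match the moments of orders zero and one of $g''$ on that interval. Then $|\alpha|,|\beta|\le C$. Outside $[0,1]$ take $\tilde g''=0$. By Lemma 2, $\|g-\tilde g\|^2\le CN$.

In the integral $J_*(\tilde g)$, the pairs $(s,t)$ lying in the same interval contribute at most $C$ for each interval. The other pairs contribute at most

$$8\int_0^1\frac{\tilde g''(s)^2}{\operatorname{dist}(s,Z)}\,ds.$$

This too is at most $C$ for each interval, because $|\tilde g''(s)|\le C\operatorname{dist}(s,Z)/\ell$. Lemma 1(i) therefore gives $\|g-Ag\|^2\le C\lambda N$.

*Variance.* Let $\rho_1$ and $\rho_2$ be probability densities supported on intersecting intervals of lengths $d_1\le d_2$, with $\rho_j\le2/d_j$. We claim that

$$\Big\{\int\phi''(\rho_1-\rho_2)\Big\}^2\le C\{1+\log(d_2/d_1)\}J_*(\phi). \tag{5.10}$$

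By Plancherel's theorem, $J_*(\phi)$ is a constant multiple of $\int|\omega||\widehat{\phi''}|^2d\omega$. So it suffices to bound $\int|\hat\rho_1-\hat\rho_2|^2|\omega|^{-1}d\omega$. For $|\omega|\le1/d_2$, use $|\hat\rho_1-\hat\rho_2|\le2d_2|\omega|$. For $|\omega|\ge1/d_1$, use $\int(\rho_1-\rho_2)^2\le C/d_1$. In between, use $|\hat\rho_1-\hat\rho_2|\le2$. This proves (5.10).

Consider a cell $I$ with nodes $z_1,z_2$, and let $p$ be the linear interpolant of $\phi$ at the nodes. Peano's formula gives

$$\phi(t)=p(t)+\tfrac12\pi_I(t)\int\phi''\rho_t .$$

Here $\rho_t$ is a triangular probability density on the convex hull of $\{t,z_1,z_2\}$. Call the length of this hull $d(t)$, and note that $|\pi_I(t)|\le d(t)^2$.

Put $k=\lceil\lambda\rceil$. For $b=1,\dots,k$, let $\zeta_b$ be the uniform density on $[z_1,z_1+n^{-b/k}]$. Choose $b(t)$ to minimize $|\log\{d(t)n^{b/k}\}|$, and define on $I$

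$$P\phi(t)=p(t)+\tfrac12\pi_I(t)\int\phi''\zeta_{b(t)} .$$

The map $P$ has rank at most $(k+2)N$. By (5.10), the hypothesis of Lemma 1(iii) holds with

$$b_i=C\pi_I(t_i)^2(1+k^{-1}\log n)\qquad\text{if }d(t_i)\ge1/n.$$

If $d=d(t_i)<1/n$, it holds with $b_i=Cd^4\{1-\log(nd)\}\le Cn^{-4}$. Hence

$$\operatorname{tr}A^2\le(k+2)N+C\lambda^{-1}(1+k^{-1}\log n)N\le C\lambda N.$$

Proposition 1 now gives $e_n(J_*)\le C\lambda$. $\square$

## 6. The cubic spline.

The worst case for the cubic spline is simpler. A dense cluster calls for a large smoothing parameter, while a few distant points call for a small one.

PROOF OF THEOREM C. Put $s=n^{-1/4}$.

*Lower bound.* We may suppose that $n$ is large. Place $\lfloor n/2\rfloor$ equally spaced points in $[0,s]$. Place $\mu=\lceil n^{1/20}\rceil$ points at each of $\frac12$, $\frac34$ and $1$. Apply (3.1) with $\pi=t^2$ on $[0,s]$, and with a separate interval for each of the other three sites. This gives $R^*\le C$.

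Suppose first that $\lambda\ge\mu$. Take $g(t)=\frac12(t-\frac34)_+^2$, and let $\gamma$ be the spline fitted to its values. By Lemma 1(i), $J_0(\gamma)\le\|g\|^2/\lambda\le32^{-2}$. The Cauchy–Schwarz inequality then gives

$$|\gamma(1)-2\gamma(\tfrac34)+\gamma(\tfrac12)|\le\{J_0(\gamma)/96\}^{1/2}\le1/64 .$$

The same second difference of $g$ equals $1/32$. So $\|g-\gamma\|^2\ge c\mu$.

Suppose next that $\lambda<\mu$. Divide $[0,s]$ into $k=\lfloor c_1n^{1/20}\rfloor$ equal intervals. Put on each a rescaled copy of a fixed smooth bump, supported in the interval and equal to one on its middle half. Each copy has $\|\phi\|^2\ge cn/k$ and $J_0(\phi)\le C(k/s)^3$. Thus

$$\lambda J_0(\phi)/\|\phi\|^2\le C\mu k^4n^{-1/4}<1$$

if $c_1$ is small enough. The supports are disjoint, so Lemma 1(ii) gives $\operatorname{tr}A^2\ge k/4$. In both cases the risk is at least $cn^{1/20}$.

*Upper bound.* Take $\lambda=n^{1/20}$. Lemma 1(i), with $\phi=g$, bounds the squared bias by $\lambda$.

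For the variance, consider a cell with nodes $z_1,z_2$. Let $S_0$ be the set of its points within distance $s$ of a node. For $j\ge1$, let $S_j$ be the set of its points whose distance from the nearer node lies in $(2^{j-1}s,2^js]$. At most $C(1+\log n)$ of these sets are nonempty, and each is a union of at most four intervals of length at most $2^{j+2}s$. Also

$$\nu(S_j)\le16(2^js)^{-4}.$$

For $j=0$ this holds because there are at most $n$ points, and for $j\ge1$ it follows from the definition of a cell.

Divide each interval of $S_j$ into $k_j=\lceil\lambda2^{-j/4}\rceil$ equal parts. On each part let $P\phi$ be the tangent to $\phi$ at the left endpoint. On a part of length $\ell$, we have $(\phi-P\phi)^2\le\ell^3J_0(\phi)$. The contribution of the cell to the bound in Lemma 1(iii) is therefore at most

$$8\sum_jk_j+\frac C\lambda\sum_j\frac1{2^js\,k_j^3}\le C(\lambda+\log n)+\frac{C}{\lambda^4s}\le C\lambda .$$

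So $R(J_0,\lambda,\nu)\le C\lambda N$, and Proposition 1 completes the proof. $\square$

## 7. The weight function for regularly distributed points.

We return finally to the setting of Silverman's comparison, with any $m\ge1$. Let $f$ be a continuous positive density on $[0,1]$, with distribution function $F$, and take $t_i=F^{-1}\{(i-\frac12)/n\}$. Put

$$h(t)=\{nf(t)\}^{-1/(2m+1)}.$$

Write the minimizer of (1.2), with $J=J_w$ and $\lambda=1$, as

$$\hat g(s)=n^{-1}\sum_i G(s,t_i)Y_i.$$

We do not claim that $G$ has a limiting shape. The following theorem shows that its height and its decay are those of a kernel with the ideal bandwidth $h$.

**THEOREM D.** *Let $w\in\mathcal W$. For the design just described there is an $n_0$, depending on $f$ and $m$, such that for $n\ge n_0$ and all $s,t\in[0,1]$,*

$$G(t,t)\ge\frac c{f(t)h(t)},\qquad|G(s,t)|\le\frac{C\exp\{-c\,|\int_s^tdx/h(x)|\}}{\{f(s)h(s)f(t)h(t)\}^{1/2}},$$

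*and*

$$\sup_{g\in\mathcal G_m}E\{\hat g(t)-g(t)\}^2\le C\{nf(t)\}^{-2m/(2m+1)}.$$

*The constants $c$ and $C$ do not depend on $f$.*

PROOF. Partition $[0,1]$ into consecutive intervals $I_k$ with $1\le\int_{I_k}dx/h(x)\le2$. For large $n$, the uniform continuity of $\log f$ gives $h(t)/2\le|I_k|\le3h(t)$ whenever $t$ lies in $I_k$ or in an adjacent interval.

Let $\nu_k$ be $|I_k|^{2m}$ times the image of $\nu|_{I_k}$ under the rescaling of $I_k$ to $[0,1]$. The number of design points in any interval differs from $n\int f$ by at most one. So the distribution function of $\nu_k$ is $\rho_ks+o(1)$, uniformly in $k$ and $s$, where $c\le\rho_k\le C$. With $I=I_k$ in (4.3), define

$$Q_k(\phi)=\int_{I}\phi^2d\nu+\int_{I}u'^2=\int\phi_I^2\,d\nu_k+\int_0^1u_I'^2,\qquad Q=\sum_kQ_k .$$

We first show that

$$\sup_{0\le s\le1}|\text{state of }\phi_I\text{ at }s|^2\le CQ_k(\phi). \tag{7.1}$$

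Write $\phi_I=\phi_0+\phi_1$, where $\phi_0$ has zero penalty and the same initial state $a$ as $\phi_I$. By (4.1) and (4.2), the state of $\phi_1$ is bounded by $CQ_k(\phi)^{1/2}$. Hence $\int\phi_0^2\,d\nu_k\le CQ_k(\phi)$.

The function $\phi_0$ is the combination, with coefficient vector $a$, of the functions $s^j/j!$ for $0\le j<m$ and the $(m-1)$-fold integral of $w_I$. These functions are linearly independent. Since $\mathcal W$ is compact, their Gram matrix in $L^2(ds)$ is uniformly positive definite. By equicontinuity the same is true in $L^2(\nu_k)$ for large $n$. Thus $|a|^2\le CQ_k(\phi)$, and (7.1) follows.

By (7.1), $H_w$ is a Hilbert space with squared norm $Q$, and evaluation at $t$ has a representer $\Gamma_t$. Then $G(s,t)=n\Gamma_t(s)=G(t,s)$, and

$$\Gamma_t(t)=Q(\Gamma_t)=\sup_{\phi\neq0}\phi(t)^2/Q(\phi)\le Ch(t)^{2m}. \tag{7.2}$$

Suppose that $t\in I_j$. Take $\phi$ equal to the constant $h(t)^m$ on $I_j$, steer it to the zero state on the adjacent intervals by Lemma 3, and let it vanish elsewhere. Then $Q(\phi)\le C$, so $\Gamma_t(t)\ge ch(t)^{2m}$. Since $nh^{2m}=1/(fh)$, this is the first assertion.

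For the decay we use the hole-filling argument of Widman (1971). Given $k>j$, let $\phi$ vanish to the left of $I_k$ and equal $\Gamma_t$ to its right. Define it on $I_k$ by Lemma 3, so that $Q_k(\phi)\le CQ_k(\Gamma_t)$ by (7.1). Since $\phi(t)=0$, the function $\phi$ is orthogonal to $\Gamma_t$. With $E_k=\sum_{i\ge k}Q_i(\Gamma_t)$, the Cauchy–Schwarz inequality on $I_k$ gives

$$E_{k+1}\le CQ_k(\Gamma_t)=C(E_k-E_{k+1}).$$

So $E_k$ decreases geometrically. The same argument applies to the left of $I_j$, and with (7.2) we obtain

$$Q_k(\Gamma_t)\le Ce^{-c|k-j|}h(t)^{2m}. \tag{7.3}$$

Together, (7.1) and (7.3) give the bound on $|G(s,t)|$.

The variance of $\hat g(t)$ is $\|\Gamma_t\|^2$, which is at most $Ch(t)^{2m}$ by (7.2). For the bias, apply Lemma 4 with $Z$ the set of endpoints of the $I_k$. By (4.4), $|g(t)-\tilde g(t)|\le Ch(t)^m$, and for every $k$

$$\int_{I_k}(g-\tilde g)^2d\nu+\int_{I_k}\tilde u'^2\le C.$$

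Write $J_w(\cdot,\cdot)$ for the bilinear form of the penalty. The reproducing property and (7.3) then give

$$|E\hat g(t)-\tilde g(t)|=\Big|\int\Gamma_t(g-\tilde g)\,d\nu-J_w(\Gamma_t,\tilde g)\Big|\le C\sum_kQ_k(\Gamma_t)^{1/2}\le Ch(t)^m.\qquad\square$$
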